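# Locality of Constraints in Markov Decision Processes with Entropy Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many constraints can interact in an entropy-regularized constrained Markov decision process (CMDP). Let $\kappa=R/(\tau(1-\gamma))$, where $\tau$ is the regularization weight, $\gamma$ is the discount factor, and $R$ bounds the $\ell_1$ norm of the multipliers. We prove that the subproblems keeping only $k=O(\kappa^2\log(1/\varepsilon))$ constraints determine the dual function of the full problem within $\tau\varepsilon$, however many states, actions and constraints there are. Every Lagrangian maximizer is, up to error $\varepsilon$, a product of powers of optimal policies of these subproblems, with explicit exponents that do not depend on the CMDP. Without regularization, no such bound on $k$ exists. The logarithm is necessary, and the exponent $2$ is optimal: a construction based on the sum-check protocol forces $k\ge\kappa^{2-o(1)}$ at constant accuracy. For $n$ constraints, we also give nearly matching bounds on the logarithm of the number of multipliers that determine the dual function. It grows like $\min\{n,\kappa^2\}$.

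## 1 INTRODUCTION

A CMDP maximizes a discounted reward subject to lower bounds on several discounted utilities (Altman, 1999). Ying, Ding and Lavaei (2022) showed that entropy regularization makes its Lagrangian dual smooth. They used this to accelerate dual descent, and they solved the case of one constraint by bisection.

The special role of few constraints suggests a structural question. Suppose that we can solve every problem obtained by keeping $k$ of the $n$ constraints, at all thresholds. **How large must $k$ be before these subproblems determine the full problem?**

For unregularized CMDPs, $k$ must grow with $n$. Two instances can agree on all small sets of constraints although only one of them is feasible. We show that entropy regularization removes this dependence on $n$, and we find the quantity that replaces it.

### 1.1 Contributions

- We prove that $k=O(\kappa^2\log(1/\varepsilon))$ suffices. The reconstruction is an explicit linear formula that recovers both the dual function and the Lagrangian maximizers (Theorem 5.1). It needs no exploration or mixing assumption.
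- We prove that this bound is tight in each parameter separately. One needs $k=\Omega(\kappa\log(1/\varepsilon))$ as $\varepsilon\to0$, and $k\ge\kappa^{2-o(1)}$ as $\kappa\to\infty$ (Theorems 6.1 and 6.2).
- We bound the size $N$ of the smallest set of multipliers that determines the dual function. When $n$, $\kappa$ and $1/\varepsilon$ are polynomially related, $\log N=\min\{n,\kappa^2\}^{1\pm o(1)}$ (Theorem 6.3).
- Along the way, we obtain the exact worst-case smoothness constant of the dual function, $n/(4\tau(1-\gamma)^2)$ (Proposition 3.2).

### 1.2 Related Work

**Dual methods for CMDPs.** Smoothness of the dual underlies the methods of Ying et al. (2022) and Li et al. (2021). Gladin et al. (2023) obtain linear convergence at a cost proportional to $n$. Lu et al. (2026) prove smoothness with constant $n/(\tau(1-\gamma)^3)$ without coverage assumptions. Schlaginhaufen and Kamgarpour (2026) control the third derivative of the soft value. These works do not ask what small subproblems determine.

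**Composition of policies.** In one-step problems, the regularized policy for a combination of rewards is exactly a product of powers of single-reward policies (Shi et al., 2024; Hamidieh et al., 2026). In MDPs this product is biased (Haarnoja et al., 2018). Hunt et al. (2019) correct the bias by solving a further Bellman equation that depends on the weights. Our formula solves no further equation and reaches any accuracy.

**Approximation from small subsets.** Our question is analogous to approximate inclusion-exclusion (Linial and Nisan, 1990) and bounded indistinguishability (Bogdanov et al., 2016). Given Section 3, two standard tools apply. Maurey's sampling argument (Pisier, 1981) needs $k$ of order $\kappa^2/\varepsilon$. Taylor interpolation in a zero-free strip (Barvinok, 2016) needs $e^{O(\kappa)}\log(1/\varepsilon)$. Our bound improves the first exponentially in the accuracy and the second exponentially in $\kappa$. It combines a sparse-grid expansion (Smolyak, 1963) with higher-order bias correction, an idea familiar in statistics (Jiao and Han, 2020). The sector argument in Proposition 3.1 is standard for partition functions (Barvinok, 2016).

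**Lower-bound techniques.** We view an MDP as a game against nature (Papadimitriou, 1985) and let it run the sum-check protocol (Lund et al., 1992). The hiding property that we use, and its proof by rank, are due to Chiesa et al. (2017). The passage from $k$ to $N$ adapts the pattern matrix method (Sherstov, 2011). The near-linear approximate degree of shallow circuits (Bun and Thaler, 2017) suggested that nested maxima and averages could force the exponent $2$.

### 1.3 Notations

We reserve $\pi$ for policies and write $\varpi=3.14\ldots$ for the circle constant. Logarithms are natural unless marked otherwise, and $H=1/(1-\gamma)$. A vector is *$k$-sparse* if it has at most $k$ nonzero entries. For $\alpha\in\mathbb Z_+^n$, let $|\alpha|=\sum_i\alpha_i$ and $\binom x\alpha=\prod_i\binom{x_i}{\alpha_i}$. A signed measure $\nu$ on a finite set has positive and negative parts $\nu^\pm$ and norm $\|\nu\|_1=\sum_x|\nu(x)|$.

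## 2 PROBLEM FORMULATION

**Constrained MDP with entropy regularization.** We consider finite sets $\mathcal S,\mathcal A$, a transition kernel $P$, and an initial distribution $\rho$. The reward $r$ and the utilities $g_1,\dots,g_n$ take values in $[0,1]$, and the threshold is $b\in[0,H]^n$. For a stationary policy $\pi$, let

$$
V_\tau^\pi=\mathbb E\sum_{t\ge0}\gamma^t\big(r(s_t,a_t)-\tau\log\pi(a_t|s_t)\big),\qquad U_i^\pi=\mathbb E\sum_{t\ge0}\gamma^tg_i(s_t,a_t),
$$

where $s_0\sim\rho$. The optimal value is $V_\tau^\star=\sup\{V_\tau^\pi:U^\pi\ge b\}$. The Lagrangian is $L(\pi,\lambda)=V_\tau^\pi+\lambda^\top(U^\pi-b)$, and the dual function is $D(\lambda)=\max_\pi L(\pi,\lambda)$. The soft Bellman equations

$$
Q_\lambda=r+\lambda^\top g+\gamma PV_\lambda,\qquad V_\lambda(s)=\tau\log\sum_ae^{Q_\lambda(s,a)/\tau}\tag{1}
$$

give $D(\lambda)=V_\lambda(\rho)-\lambda^\top b$ and the Lagrangian maximizer $\pi_\lambda\propto e^{Q_\lambda/\tau}$ (Nachum et al., 2017).

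We fix $\gamma$, $\tau>0$ and $R$, and set

$$
\Lambda=\{\lambda\ge0:\|\lambda\|_1\le R\},\qquad \kappa=RH/\tau .
$$

We assume $\kappa\ge1$ throughout. If some policy satisfies all constraints with margin $\xi>0$, then any dual minimizer satisfies $\xi\|\lambda^\star\|_1\le D(\lambda^\star)\le D(0)$. In that case $R=H(1+\tau\log|\mathcal A|)/\xi$ ensures $\lambda^\star\in\Lambda$, whatever $n$ and $|\mathcal S|$ are.

**Subproblems.** For $I\subseteq[n]$ and $c\in\mathbb R^I$, let

$$
V_I^\star(c)=\sup\{V_\tau^\pi:U_i^\pi\ge c_i\text{ for all }i\in I\}.
$$

Two CMDPs with the same $n$ and $b$ are *$k$-equivalent* if their functions $V_I^\star$ coincide whenever $|I|\le k$.

**Lemma 2.1.** *Two CMDPs are $k$-equivalent if and only if their dual functions agree at all $k$-sparse $\lambda\ge0$. Moreover, $V_\tau^\star=\inf_{\lambda\ge0}D(\lambda)$.*

If $\mu\ge0$ has support $I$, then $\pi_\mu$ solves the subproblem on $I$ with thresholds $c_i=U_i^{\pi_\mu}$. Thus sparse multipliers yield optimal policies of small subproblems.

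**Interaction order.** Let $K(\kappa,\varepsilon)$ be the least $k$ such that any two $k$-equivalent CMDPs, of any size, satisfy

$$
|D(\lambda)-D'(\lambda)|\le\tau\varepsilon\quad\text{for all }\lambda\in\Lambda.\tag{2}
$$

Let $N(n,\kappa,\varepsilon)$ be the least size of a set $X\subset\mathbb R^n$ such that (2) holds for any two CMDPs with $n$ constraints and the same $b$ whose duals agree on $X$. The factor $\tau$ makes $\varepsilon$ an error on the scale of log-probabilities.

**Example 2.2 (No locality at $\tau=0$).** Take one state, $r=0$ and $\mathcal A=\{0,1\}^n$. In the first CMDP, $g(a)=a$. In the second, $g(a)=a$ if $a$ is $k$-sparse and $g(a)=0$ otherwise. Their unregularized subproblems on $k$ constraints have the same values. Yet their duals differ by $RH(1-k/n)$ at $\lambda=(R/n)\mathbf 1$. For $n>2k$ and $b=(H/2)\mathbf 1$, only the first is feasible.

## 3 PROPERTIES OF THE DUAL FUNCTION

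We need bounds on all mixed derivatives of $D$ that do not depend on the size of the problem. Define the rescaled multiplier and the centered value by

$$
\beta=H\lambda/\tau,\qquad f_s(\beta)=V_\lambda(s)/\tau-\tfrac12\textstyle\sum_i\beta_i .
$$

Then $\Lambda$ corresponds to $\{\beta\ge0:\|\beta\|_1\le\kappa\}$. Let $\mathcal F$ be the class of smooth functions $f:\mathbb R^n\to\mathbb R$ with

$$
\|\partial^\alpha f\|_\infty\le|\alpha|^{|\alpha|}\quad\text{for all }\alpha\ne0 .
$$

The proofs for Sections 2 and 3 are in Appendix A.

**Proposition 3.1.** *Each $f_s$ extends holomorphically to $\{\beta\in\mathbb C^n:\|\operatorname{Im}\beta\|_1<\varpi\}$, where $|\operatorname{Im}f_s|\le\frac12\|\operatorname{Im}\beta\|_1$. As functions of $\beta$, both $D/\tau$ and every $Q_\lambda(s,a)/\tau$ belong to $\mathcal F$.*

The reason is that averaging and log-sum-exp both keep imaginary parts inside any interval of length less than $\varpi$.

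**Proposition 3.2.** *We have $\nabla D(\lambda)=U^{\pi_\lambda}-b$ and, for all $u\in\mathbb R^n$,*

$$
0\le u^\top\nabla^2D(\lambda)u\le\frac{\|u\|_1^2}{4\tau(1-\gamma)^2}.
$$

*In particular, $D$ is $n/(4\tau(1-\gamma)^2)$-smooth in the Euclidean norm, and this constant is attained.*

## 4 RECONSTRUCTION ALGORITHM

### 4.1 Preliminary Tools

A dense multiplier can be far in $\ell_1$ from every sparse one, so interpolation from nearby points is not available. Randomized rounding reaches sparse points and is unbiased for affine functions. We cancel its higher-order bias by finite differences.

Fix an integer $J\ge2$, and set

$$
M=\lceil33\kappa^2J\rceil,\qquad h=\kappa/M,\qquad k=5M\le170\kappa^2J.
$$

Given $\beta\ge0$ with $\|\beta\|_1\le\kappa$, write $\beta/h=m+x$ with $m\in\mathbb Z_+^n$ and $x\in[0,1)^n$. We use the following objects.

- The vector $Z$ has independent entries $Z_i\sim\operatorname{Bernoulli}(x_i)$. Put $\widetilde Z=Z$ if $|Z|\le3M$ and $\widetilde Z=0$ otherwise.
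- The set $\mathcal I$ consists of the multi-indices with no entry equal to $1$.
- The vector $\widetilde Z^{(\alpha)}$ is $\widetilde Z$ with its entries on the support of $\alpha$ set to zero.
- The operator $\Delta_i$ is the forward difference with step $h$ in coordinate $i$.

Define

$$
\widehat f(\beta)=\mathbb E\sum_{\alpha\in\mathcal I,\ |\alpha|<J}\binom x\alpha\,(\Delta^\alpha f)\big(hm+h\widetilde Z^{(\alpha)}\big).\tag{3}
$$

This is a deterministic linear combination of the values $f(hy)$ with $y\in\mathbb Z_+^n$ and $|y|\le M+3M+J\le k$. All of these points are $k$-sparse.

**Lemma 4.1.** *For every $f\in\mathcal F$, we have $|\widehat f(\beta)-f(\beta)|\le2^{1-J}$. The absolute values of the coefficients in (3) sum to at most $(28\kappa)^J$.*

### 4.2 Reconstruction From Sparse Multipliers

Let $X=\{(R/M)y:y\in\mathbb Z_+^n,\ |y|\le k\}$, so that $|X|=\binom{n+k}k$. For $\lambda\in\Lambda$ and $\mu\in X$, let $w_\mu(\lambda)$ be the coefficient of $f(H\mu/\tau)$ in (3). It does not depend on the CMDP.

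**Algorithm 1.**

1. For each $\mu\in X$, compute $\pi_\mu$ and $D(\mu)$. Each computation involves at most $k$ utilities, and all can run in parallel.
2. For any requested $\lambda\in\Lambda$, return

$$
\widehat D(\lambda)=\sum_{\mu\in X}w_\mu(\lambda)D(\mu),\qquad \widehat\pi_\lambda(a|s)\propto\prod_{\mu\in X}\pi_\mu(a|s)^{w_\mu(\lambda)}.
$$

## 5 ERROR ANALYSIS

The proofs for Sections 4 and 5 are in Appendix B.

**Theorem 5.1.** *Let $0<\varepsilon\le1$ and $J=\lceil\log_2(4/\varepsilon)\rceil$. For every CMDP and every $\lambda\in\Lambda$, Algorithm 1 satisfies*

$$
|\widehat D(\lambda)-D(\lambda)|\le\tau\varepsilon/2,\qquad\|\log\widehat\pi_\lambda-\log\pi_\lambda\|_\infty\le\varepsilon .
$$

*Consequently,*

$$
K(\kappa,\varepsilon)\le k\le170\,\kappa^2\lceil\log_2(4/\varepsilon)\rceil,\qquad N(n,\kappa,\varepsilon)\le\binom{n+k}{k}.
$$

The factor $\kappa^2$ arises as follows.

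1. Rounding matches the mean in each coordinate, so every coordinate in an error term is differentiated at least twice.
2. The terms of order $j$ therefore have total weight $O(M/j)^{j/2}$, regardless of $n$.
3. By Proposition 3.1, each difference of order $j$ is at most $(j\kappa/M)^j$. The product is $O(j\kappa^2/M)^{j/2}$, which is exponentially small once $M$ is a large multiple of $\kappa^2j$.

By Lemma 2.1, two $k$-equivalent CMDPs with optimal multipliers in $\Lambda$ have optimal values within $\tau\varepsilon$. The same data also produce a nearly optimal policy.

**Corollary 5.2.** *Suppose that $D$ attains its minimum over $\mathbb R_+^n$ in $\Lambda$. Let $\widehat\lambda\in\Lambda$ minimize $\widehat D$ over $\Lambda$ within $\tau\varepsilon$. Then $\widehat\pi=\widehat\pi_{\widehat\lambda}$ satisfies*

$$
V_\tau^\star-V_\tau^{\widehat\pi}\le3RH\sqrt\varepsilon+(\tau H+RH^2)\varepsilon,\qquad
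\max_i\,[b_i-U_i^{\widehat\pi}]_+\le H\sqrt\varepsilon+H^2\varepsilon .
$$

**Remark 5.3 (Inexact solves).** By Lemma 4.1, errors of size $\varepsilon(28\kappa)^{-J}$ in $\log\pi_\mu$ and $D(\mu)/\tau$ change Theorem 5.1 only by constant factors. The natural policy gradient method converges linearly (Cen et al., 2022), so it can serve in step 1. Changing $b$ changes $D$ by a known linear term, so one run serves all thresholds. For a single threshold vector, dual descent is cheaper.

## 6 LOWER BOUNDS

The proofs are in Appendix C. The first result shows that the error cannot decay faster than exponentially in $k$.

**Theorem 6.1.** *For every $k\ge1$, there are $k$-equivalent CMDPs with two actions and a multiplier $\lambda\in\Lambda$ such that*

$$
|D(\lambda)-D'(\lambda)|\ge\frac{6\tau}{k+2}\,e^{-\varpi(k+2)/\kappa}.
$$

*Hence $K(\kappa,\varepsilon)\ge(1-o(1))\,\kappa\log(1/\varepsilon)/\varpi$ as $\varepsilon\to0$.*

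This example is essentially one-dimensional and gives only the first power of $\kappa$. Longer decision processes force the second power.

**Theorem 6.2.** *There is an absolute constant $C$ such that, for $\gamma\ge1/2$, $\varepsilon\le1$ and $\kappa\ge C$,*

$$
K(\kappa,\varepsilon)\ge\kappa^2\exp\big(-C\sqrt{\log\kappa\,\log\log\kappa}\big).
$$

The construction has three steps.

1. Each utility is a noisy view of the table of values of a random polynomial. The table has $\kappa^{2-o(1)}$ entries, and the average of all the utilities reveals it.
2. The agent earns utility by proving, through the sum-check protocol, that the polynomial sums to zero on a grid. The proof is short, so it costs little entropy.
3. Any $\kappa^{2-o(1)}$ of the utilities have exactly the same joint law whether the sum is zero or one.

The construction also bounds the number of multipliers, even when dense ones are allowed.

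**Theorem 6.3.** *For $\gamma\ge1/2$ and $\varepsilon\le1$, as $\min\{n,\kappa\}\to\infty$,*

$$
\min\{n,\kappa^2\}^{1-o(1)}\le\log N(n,\kappa,\varepsilon)\le\min\{n,k\}\log(n+k),
$$

*where $k=O(\kappa^2\log(4/\varepsilon))$ is as in Theorem 5.1.*

**Remark 6.4.** Our hard pairs differ only in their initial distributions $\rho^\pm$. Averaging both with the uniform distribution halves the gap, so full support does not help. The bounds also transfer to policies. Add a start state whose actions all lead to $\rho^-$, and in one of the two CMDPs redirect one action to $\rho^+$. The two policies then agree wherever the duals agreed. Elsewhere the log-odds of that action differ by $\gamma|D-D'|/\tau$.

## 7 CONCLUSION

Entropy regularization limits how many constraints can interact. Up to error $\varepsilon$, a CMDP is determined by its subproblems on $O(\kappa^2\log(1/\varepsilon))$ constraints, and neither the exponent $2$ nor the logarithm can be improved. We have not determined the joint dependence on the two parameters: the upper bound is a product, while the lower bounds give a maximum. The hard instances also have exponentially many states, and the interaction order of small instances remains open.

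## References

Altman, E. (1999). *Constrained Markov Decision Processes*. CRC Press.

Barvinok, A. (2016). *Combinatorics and Complexity of Partition Functions*. Springer.

Bogdanov, A., Ishai, Y., Viola, E., and Williamson, C. (2016). Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*.

Bun, M. and Thaler, J. (2017). A nearly optimal lower bound on the approximate degree of AC⁰. *FOCS*.

Cen, S., Cheng, C., Chen, Y., Wei, Y., and Chi, Y. (2022). Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research*.

Chiesa, A., Forbes, M., and Spooner, N. (2017). A zero knowledge sumcheck and its applications. arXiv:1704.02086.

Gladin, E., Lavrik-Karmazin, M., Zainullina, K., Rudenko, V., Gasnikov, A., and Takáč, M. (2023). Algorithm for constrained Markov decision process with linear convergence. *AISTATS*.

Haarnoja, T., et al. (2018). Composable deep reinforcement learning for robotic manipulation. *ICRA*.

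Hamidieh, K., Daras, G., and Torralba, A. (2026). PoEM: Predicting RL outcomes from existing policies. arXiv:2609.30226.

Hunt, J., Barreto, A., Lillicrap, T., and Heess, N. (2019). Composing entropic policies using divergence correction. *ICML*.

Jiao, J. and Han, Y. (2020). Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Transactions on Information Theory*.

Li, T., Guan, Z., Zou, S., Xu, T., Liang, Y., and Lan, G. (2021). Faster algorithm and sharper analysis for constrained Markov decision process. arXiv:2110.10351.

Linial, N. and Nisan, N. (1990). Approximate inclusion-exclusion. *Combinatorica*.

Lu, M., Lin, M. Q., Chen, M., and Vaswani, S. (2026). Last-iterate convergence for constrained MDPs: From dual descent to primal-dual. arXiv:2610.39524.

Lund, C., Fortnow, L., Karloff, H., and Nisan, N. (1992). Algebraic methods for interactive proof systems. *Journal of the ACM*.

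Nachum, O., Norouzi, M., Xu, K., and Schuurmans, D. (2017). Bridging the gap between value and policy based reinforcement learning. *NeurIPS*.

Neu, G., Jonsson, A., and Gómez, V. (2017). A unified view of entropy-regularized Markov decision processes. arXiv:1705.07798.

Papadimitriou, C. (1985). Games against nature. *Journal of Computer and System Sciences*.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.

Schlaginhaufen, A. and Kamgarpour, M. (2026). Fast rates for inverse reinforcement learning. arXiv:2605.14599.

Sherstov, A. (2011). The pattern matrix method. *SIAM Journal on Computing*.

Shi, R., et al. (2024). Decoding-time language model alignment with multiple objectives. arXiv:2406.18853.

Smolyak, S. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Doklady Akademii Nauk SSSR*.

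Ying, D., Ding, Y., and Lavaei, J. (2022). A dual approach to constrained Markov decision processes with entropy regularization. *AISTATS*. arXiv:2110.08923.

## A Proofs of Results in Sections 2 and 3

**Proof of Lemma 2.1.** The occupancy measures of stationary policies form a compact convex set. On this set $U^\pi$ is linear, and $V_\tau^\pi$ is continuous and concave (Neu et al., 2017). Hence $V_I^\star$ is proper, concave, upper semicontinuous and nonincreasing. For $\lambda\ge0$ supported in $I$, the definitions give

$$
\sup_c\big\{V_I^\star(c)+\lambda_I^\top c\big\}=\max_\pi\big\{V_\tau^\pi+\lambda^\top U^\pi\big\}=D(\lambda)+\lambda^\top b .
$$

The supremum on the left is infinite if $\lambda_I$ has a negative entry. By the Fenchel–Moreau theorem, $V_I^\star$ and this restriction of $D$ determine each other. The case $I=[n]$, $c=b$ gives the last claim. ∎

**Proof of Proposition 3.1.** Let $\Omega=\{\|\operatorname{Im}\beta\|_1<\varpi\}$. Put $f^{(0)}=0$ and

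$$
f_s^{(t+1)}=\log\sum_a\exp\Big(\frac{r(s,a)}\tau+(1-\gamma)\beta^\top\big(g(s,a)-\tfrac12\mathbf 1\big)+\gamma\sum_{s'}P(s'|s,a)f_{s'}^{(t)}\Big).\tag{4}
$$

For real $\beta$, this iteration is a contraction whose fixed point is $(f_s)$, by (1).

Let $\beta\in\Omega$ and $\theta=\frac12\|\operatorname{Im}\beta\|_1<\varpi/2$. Suppose inductively that every $f_s^{(t)}$ is holomorphic on $\Omega$ with $|\operatorname{Im}f_s^{(t)}|\le\theta$. Each exponent in (4) then has imaginary part at most $(1-\gamma)\theta+\gamma\theta=\theta$ in absolute value. The summands lie in the sector $\{z\ne0:|\arg z|\le\theta\}$, which is closed under addition. Taking the principal logarithm completes the induction.

The iterates have uniformly bounded imaginary parts and converge at $0$. By the Borel–Carathéodory inequality they are locally uniformly bounded on $\Omega$. Montel's theorem gives a holomorphic subsequential limit. It equals $f_s$ on $\mathbb R^n$ and inherits the bound on the imaginary part.

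Now let $\beta$ be real and $j=|\alpha|\ge1$. Take $y<\varpi$ and radii $\varrho_l=y\alpha_l/j$ for $l$ in the support of $\alpha$. On the torus with center $\beta$ and these radii, $\overline{f_s}$ has no Fourier coefficient at $\alpha$. Hence $\varrho^\alpha\partial^\alpha f_s(\beta)/\alpha!$ is the Fourier coefficient at $\alpha$ of $2i\operatorname{Im}f_s$, and its modulus is at most $\varpi$. Using $\alpha_l!\le\alpha_l^{\alpha_l}$ and letting $y\to\varpi$, we get

$$
|\partial^\alpha f_s(\beta)|\le\varpi(j/\varpi)^j\le j^j .
$$

The bound on the imaginary part also gives $|\partial_lf_s|\le1/2$. Each of $D/\tau$ and $Q_\lambda(s,a)/\tau$ is the sum of an affine function with slopes in $[-\frac12,1]$ and a nonnegative combination of the $f_s$ with total weight at most $1$. This settles the orders $j\ge2$. For $j=1$, the slopes of $D/\tau$ lie in $[-1,1]$ because $b\in[0,H]^n$, and those of $Q_\lambda(s,a)/\tau$ lie in $[0,1]$. ∎

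**Proof of Proposition 3.2.** The function $D$ is convex and differentiable, and $L(\pi_\lambda,\cdot)$ is an affine minorant touching it at $\lambda$. This gives the gradient and the lower bound.

Let $\|u\|_1=1$, $\varphi(t)=f_s(\beta+tu)$ and $0<y<\varpi$. The function $\operatorname{Im}\varphi$ is bounded and harmonic on $0\le\operatorname{Im}t\le y$, and it vanishes on the real axis. Differentiating the Poisson formula for this strip at the real axis gives

$$
\varphi'(x)=\int_{\mathbb R}p(x-t)\,\frac{\operatorname{Im}\varphi(t+iy)}y\,dt,\qquad p(x)=\frac{\varpi}{2y\,(1+\cosh(\varpi x/y))}.
$$

Therefore $|\varphi''|\le\frac12\|p'\|_{L^1}=p(0)=\varpi/(4y)$. Letting $y\to\varpi$ and rescaling proves the upper bound.

For sharpness, take $r=0$ and a start state with two actions. One yields $g=\mathbf 1$ at once and forever, and the other yields $g=0$ at once and forever. Then $V_\lambda/\tau=\log(1+e^{\sum_i\beta_i})$ up to a constant. Equality holds at $\lambda=0$ with $u=\mathbf 1$. ∎

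## B Proofs of Results in Sections 4 and 5

**Proof of Lemma 4.1.** For $\alpha\in\mathcal I$, let $c_\alpha=\prod_{i:\alpha_i>0}x_i/\alpha_i$. Since $|\binom{x_i}l|\le x_i/l$ for $l\ge1$, we have $|\binom x\alpha|\le c_\alpha$.

*Step 1: the weight of each order.* For $0<t\le1/2$, we have $\sum_{l\ge2}t^l/l\le t^2$. As $\sum_ix_i\le M$,

$$
\sum_{\alpha\in\mathcal I}c_\alpha t^{|\alpha|}\le\prod_i(1+x_it^2)\le e^{Mt^2}.\tag{5}
$$

Let $2\le j\le J+1$, so that $j\le3J/2$. Taking $t=\sqrt{j/(2M)}$ in (5) gives

$$
W_j:=(hj)^j\sum_{\alpha\in\mathcal I,\ |\alpha|=j}c_\alpha\le\Big(\frac{2e\kappa^2j}M\Big)^{j/2}\le\Big(\frac{3e}{33}\Big)^{j/2}\le2^{-j}.\tag{6}
$$

*Step 2: one coordinate.* Let $T_i$ be translation by $hx_i$ in coordinate $i$. Define

$$
B_{i,0}=\mathrm{Id}+x_i\Delta_i,\qquad B_{i,1}=0,\qquad B_{i,l}=\binom{x_i}l\Delta_i^l\quad(l\ge2),
$$

and $\mathcal R_{i,l}=T_i-\sum_{l'<l}B_{i,l'}$. Note that $\mathcal R_{i,1}=\mathcal R_{i,2}$. All these operators commute with each other and with derivatives. The operators $T_i$ and $B_{i,0}$ do not increase the supremum norm, since $B_{i,0}$ is the expectation of translation by $hZ_i$. For $l\ge2$, the mean value theorem for differences and the remainder formula for Newton interpolation give

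$$
\|B_{i,l}\varphi\|_\infty,\ \|\mathcal R_{i,l}\varphi\|_\infty\le\frac{x_i}l\,h^l\,\|\partial_i^l\varphi\|_\infty .\tag{7}
$$

*Step 3: telescoping.* For $0\le i\le n$, put

$$
S_i=\sum_{\alpha\in\mathbb Z_+^i,\ |\alpha|<J}B_{1,\alpha_1}\cdots B_{i,\alpha_i}\,T_{i+1}\cdots T_n .
$$

Then $S_0f(hm)=f(\beta)$, and $S_nf(hm)$ is (3) with $Z$ in place of $\widetilde Z$. Moreover,

$$
S_{i-1}-S_i=\sum_{\alpha\in\mathbb Z_+^{i-1},\ |\alpha|<J}B_{1,\alpha_1}\cdots B_{i-1,\alpha_{i-1}}\,\mathcal R_{i,J-|\alpha|}\,T_{i+1}\cdots T_n .
$$

To each nonzero term, associate

$$
\alpha'=\big(\alpha,\ \max\{2,J-|\alpha|\},\ 0,\dots,0\big)\in\mathcal I.
$$

Then $|\alpha'|\in\{J,J+1\}$. The map $(i,\alpha)\mapsto\alpha'$ is injective, because $i$ is the last nonzero position of $\alpha'$. By (7), the term applied to $f$ has norm at most $c_{\alpha'}(h|\alpha'|)^{|\alpha'|}$. Summing and using (6),

$$
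|f(\beta)-S_nf(hm)|\le W_J+W_{J+1}\le\tfrac32\,2^{-J}.
$$

*Step 4: truncation.* Since $\mathbb Ee^{|Z|}\le e^{(e-1)M}$, we have $\Pr(|Z|\ge3M)\le e^{-M}$. Conditioning on $Z_i=1$ for each $i$ then gives $\mathbb E[\,|Z|\,;|Z|>3M]\le Me^{-M}$.

The function $f$ is $1$-Lipschitz in $\ell_1$. So replacing $Z$ by $\widetilde Z$ changes the term $\alpha=0$ by at most $hMe^{-M}=\kappa e^{-M}$. By (6), the other terms have total absolute value at most $1/2$ for every outcome, so their expectation changes by at most $e^{-M}$. Finally $(\kappa+1)e^{-M}\le2^{-J-1}$, which proves the error bound.

*Step 5: the coefficients.* Their absolute values sum to at most $\sum_{\alpha\in\mathcal I,\,|\alpha|<J}2^{|\alpha|}c_\alpha$. By (5), this is at most $(2/t)^Je^{Mt^2}$. Taking $t=\sqrt{J/(2M)}$ and using $M\le34\kappa^2J$ gives $(8eM/J)^{J/2}\le(28\kappa)^J$. ∎

**Proof of Theorem 5.1.** We have $2^{1-J}\le\varepsilon/2$. Apply Lemma 4.1 to $D/\tau$ and to each $Q_\lambda(s,a)/\tau$, as Proposition 3.1 allows. The policy $\widehat\pi_\lambda$ is the soft-max of $\sum_\mu w_\mu(\lambda)Q_\mu/\tau$. Changing logits by at most $\varepsilon/2$ changes log-probabilities by at most $\varepsilon$.

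Two CMDPs whose duals agree on $X$ have the same $\widehat D$, so they satisfy (2). This bounds $N$. The points of $X$ are nonnegative and $k$-sparse, so Lemma 2.1 gives the bound on $K$. ∎

**Proof of Corollary 5.2.** Theorem 5.1 gives $D(\widehat\lambda)\le\min_{\lambda\ge0}D+2\tau\varepsilon$. Let $G=\nabla D(\widehat\lambda)$. Applying Proposition 3.2 at $\widehat\lambda+te_i$ gives

$$
-tG_i\le2\tau\varepsilon+\frac{H^2t^2}{8\tau}\qquad(t\ge0).
$$

Optimizing over $t$ yields $-G_i\le H\sqrt\varepsilon$. Applying it at $(1-t)\widehat\lambda$ with $t=\sqrt\varepsilon/\kappa\le1$ gives

$$
\widehat\lambda^\top G\le\frac{2\tau\varepsilon}t+\frac{\tau\kappa^2t}8\le3RH\sqrt\varepsilon .
$$

At every state, the total variation distance and the KL divergence between $\widehat\pi$ and $\pi_{\widehat\lambda}$ are at most $\varepsilon$. By Lemma D.1, $\|U^{\widehat\pi}-b-G\|_\infty\le H^2\varepsilon$, which proves the violation bound. The same lemma gives $L(\widehat\pi,\widehat\lambda)\ge D(\widehat\lambda)-\tau H\varepsilon\ge V_\tau^\star-\tau H\varepsilon$. Subtracting $\widehat\lambda^\top(U^{\widehat\pi}-b)\le3RH\sqrt\varepsilon+RH^2\varepsilon$ proves the optimality bound. ∎

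## C Proofs of Results in Section 6

All our instances have $r=0$ and $b=0$, and each is a disjoint union of components. The components are indexed by *tables* $\zeta=(\zeta_1,\dots,\zeta_n)\in\Sigma^n$ over a finite alphabet $\Sigma$. They share the same dynamics, and the utility $g_i$ depends on the table only through $\zeta_i$. The initial distribution selects the start state of a component.

Let $\Phi_\beta(\zeta)$ be the value of $f_s(\beta)-H\log|\mathcal A|$ at the start state of component $\zeta$. Then $D/\tau=\langle\rho,\Phi_\beta\rangle$ up to a term that does not depend on $\rho$. We write $\Phi$ for $\Phi_\beta$ at $\beta=(\kappa/n)\mathbf 1$.

**Lemma C.1.** *Let $\nu\ne0$ be a signed measure on $\Sigma^n$ of total mass zero. The initial distributions $\rho^\pm=2\nu^\pm/\|\nu\|_1$ give CMDPs with*

$$
(D^+-D^-)/\tau=2\langle\nu,\Phi_\beta\rangle/\|\nu\|_1 .
$$

*If all marginals of $\nu$ on at most $k$ coordinates vanish, these CMDPs are $k$-equivalent.*

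*Proof.* The identity follows from linearity in $\rho$. For $k$-sparse $\beta$, the function $\Phi_\beta$ depends on at most $k$ coordinates of $\zeta$. Now apply Lemma 2.1. ∎

### C.1 Proof of Theorem 6.1

Let $\Sigma=\mathcal A=\{\pm1\}$. At the start state, action $a$ yields the utilities $g_i=(1+a\zeta_i)/2$ and leads to an absorbing state with the same utilities. By (4),

$$
\Phi(\zeta)=\log\cosh(\kappa\bar\zeta/2),\qquad\bar\zeta=\tfrac1n\textstyle\sum_i\zeta_i .
$$

Let $p_t$ be the law on $\{\pm1\}$ with mean $t$, and let $m\in\{k+1,k+2\}$ be even. Define

$$
\nu=\frac1{2\varpi}\int_0^{2\varpi}\cos(m\theta)\,p_{\cos\theta}^{\otimes n}\,d\theta .
$$

Then $\|\nu\|_1\le2/\varpi$. A marginal of $p_{\cos\theta}^{\otimes n}$ on at most $k$ coordinates is a polynomial of degree at most $k$ in $\cos\theta$. So the corresponding marginal of $\nu$ vanishes. As $n\to\infty$, we have $\langle\nu,\Phi\rangle\to c_m/2$, where $c_m$ is the coefficient of $\cos(m\theta)$ in the Fourier series of $\log\cosh(\frac\kappa2\cos\theta)$.

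To estimate $c_m$, use $\cosh(z/2)=\prod_{j\ge1\text{ odd}}\big(1+z^2/(j\varpi)^2\big)$. With $\varrho_j=e^{-\operatorname{arsinh}(j\varpi/\kappa)}$, we have

$$
1+\frac{\kappa^2\cos^2\theta}{(j\varpi)^2}=\frac{|1+\varrho_j^2e^{2i\theta}|^2}{(1-\varrho_j^2)^2}.
$$

Expanding the logarithms gives $|c_m|=\frac4m\sum_j\varrho_j^m\ge\frac4me^{-\varpi m/\kappa}$. The gap in Lemma C.1 is therefore at least $\frac{2\varpi}me^{-\varpi m/\kappa}-o(1)$ in absolute value. Since $2\varpi>6$, a large enough $n$ proves the theorem. ∎

### C.2 Proof of Theorem 6.2

**Parameters.** Assume that $\kappa$ is large. Set

$$
n=\lceil\kappa^2\rceil,\qquad d=\Big\lceil\sqrt{\log\kappa/\log\log\kappa}\Big\rceil,\qquad m=\Big\lfloor\frac{\kappa^{2/(d+2)}}{256d}\Big\rfloor\ge2 .
$$

Choose a prime $q\in[16dm,32dm]$, and put

$$
B=d(2m-1)\log q,\qquad\Gamma=2^{d+3}B,\qquad\delta=2\Gamma/\kappa,\qquad v=\delta^2q^d .
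$$

Then $B\ge10$ and $B\ge\log(2q^{d+1})$. Since $q\le\kappa$, for large $\kappa$ we have

$$
v\le\frac{2^{10}(128d)^d\,d^2\,m^{d+2}\log^2q}{\kappa^2}\le2^{-d-6}\log^2\kappa\le\frac1{8\log\kappa}.\tag{8}
$$

We also have

$$
m^d\ge\kappa^{2d/(d+2)}(512d)^{-d}\ge\kappa^2\exp\big(-C\sqrt{\log\kappa\,\log\log\kappa}\big).\tag{9}
$$

It therefore suffices to prove that $K(\kappa,1)\ge m^d$.

**The component.** Let $Y=\{0,\dots,m-1\}\subset\mathbb F_q$. The actions are the univariate polynomials over $\mathbb F_q$ of degree at most $2m-2$, so $d\log|\mathcal A|=B$. The states are a sink $\bot$ and the pairs $(z;c)$ with $z\in\mathbb F_q^j$, $0\le j\le d$ and $c\in\mathbb F_q$. The start state is $(\emptyset;0)$.

Suppose that action $a$ is taken at $(z;c)$ with $j<d$.

- If $\sum_{t\in Y}a(t)\ne c$, the next state is $\bot$.
- Otherwise $t\in\mathbb F_q$ is drawn uniformly, and the next state is $(z,t;a(t))$.

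The states with $j=d$ form the set $\mathcal T$ of leaves. The leaves and the sink are absorbing. Let $\Sigma=\{\pm1\}^{\mathcal T}$. Set $g_i=(1+\zeta_i(\omega))/2$ at each leaf $\omega$, and $g_i=1/2$ at all other states.

By (4), the shifted value $f_s-H\log|\mathcal A|$ equals $0$ at $\bot$ and $y(\omega)=\frac12\sum_i\beta_i\zeta_i(\omega)$ at a leaf. At any other state it equals $\log\big(|\mathcal A|^{-1}\sum_ae^{\gamma X_a}\big)$, where $X_a$ is its expectation at the next state. Let $\Psi(y)$ be the resulting value at the start state. Then $\Phi(\zeta)=\Psi(\kappa\bar\zeta/2)$. The function $\Psi$ vanishes at $0$ and is $1$-Lipschitz in the supremum norm, so $|\Phi|\le\kappa/2$.

Let $\operatorname{val}(y)$ be the largest expected payoff of any policy that is paid $y$ at the leaves and $0$ at $\bot$. Comparing each soft maximum with the maximum gives

$$
\gamma^d\operatorname{val}(y)-B\le\Psi(y)\le\gamma^d\operatorname{val}(y).\tag{10}
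$$

Let $\mathcal P$ be the space of $d$-variate polynomials over $\mathbb F_q$ of degree at most $2m-2$ in each variable. For $p\in\mathcal P$, define

$$
\sigma(p)=\sum_{z\in Y^d}p(z)\in\mathbb F_q,\qquad u_p(z;c)=\mathbf 1\{p(z)=c\}\quad\text{for }(z;c)\in\mathcal T.
$$

Note that $\|u_p\|_2^2=q^d$.

**Lemma C.2 (Sum-check).** *If $\sigma(p)=0$, then $\operatorname{val}(u_p)=1$. Otherwise $\operatorname{val}(u_p)\le1/8$.*

*Proof.* Call $(z;c)$ *true* if $c=\sum_{z'\in Y^{d-j}}p(z,z')$. The payoff $u_p$ is the indicator of the true leaves. From a true state, the action $a^*(t)=\sum_{z'\in Y^{d-j-1}}p(z,t,z')$ leads only to true states. From a false state, any action that avoids $\bot$ differs from $a^*$. It agrees with $a^*$ at no more than $2m-2$ points. So a true state is reached from a false start with probability at most $d(2m-2)/q\le1/8$. ∎

Write $\mathbb E_0$ and $\mathbb E_1$ for the averages over $\{\sigma(p)=0\}$ and $\{\sigma(p)=1\}$.

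**Lemma C.3 (Hiding).** *The values of $p$ at fewer than $m^d$ given points have the same joint law under $\mathbb E_0$ and $\mathbb E_1$.*

*Proof.* Consider the bilinear form $(p_1,p_2)\mapsto\sigma(p_1p_2)$ on polynomials of degree less than $m$ in each variable. In the Lagrange basis of $Y^d$, its matrix is the identity, so it has rank $m^d$. Evaluating $p_1p_2$ at one point gives a form of rank one. Hence $\sigma$ is not a linear combination of the given evaluations. So some $p_0\in\mathcal P$ vanishes at the given points and has $\sigma(p_0)=1$. Translation by $p_0$ proves the claim. ∎

**The signed measure.** Let $\phi_p$ be the signed measure on $\Sigma$ with density $1+\delta\langle\,\cdot\,,u_p\rangle$ relative to the uniform law. It has mass $1$ and mean $\delta u_p$. Define

$$
\nu=(\mathbb E_0-\mathbb E_1)\,\phi_p^{\otimes n}.
$$

Its density relative to the uniform law on $\Sigma^n$ is

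$$
\psi=\sum_{I\subseteq[n]}\psi_I,\qquad\psi_I(\zeta)=(\mathbb E_0-\mathbb E_1)\prod_{i\in I}\delta\langle\zeta_i,u_p\rangle .\tag{11}
$$

Each monomial in this product depends on the values of $p$ at no more than $|I|$ points. By Lemma C.3, $\psi_I=0$ for $|I|<m^d$. Also, $\psi_I$ has mean zero in each $\zeta_i$ with $i\in I$. Hence all marginals of $\nu$ on fewer than $m^d$ coordinates vanish.

**The gap.** Let $\widetilde\phi_p$ be obtained from $\phi_p$ by clipping $\delta\langle\,\cdot\,,u_p\rangle$ to $[-1,1]$. By symmetry it is a probability measure. Hoeffding's inequality and (8) give

$$
\|\phi_p-\widetilde\phi_p\|_1\le\int_1^\infty2e^{-t^2/(2v)}\,dt\le2v\,e^{-1/(2v)}\le\kappa^{-4}.
$$

Therefore

$$
\|\phi_p^{\otimes n}-\widetilde\phi_p^{\otimes n}\|_1\le(1+\kappa^{-4})^n-1\le4\kappa^{-2},
$$

and in particular $\|\nu\|_1\le3$. The mean of $\widetilde\phi_p$ is within $\kappa^{-4}$ of $\delta u_p$ in every coordinate. Under $\widetilde\phi_p^{\otimes n}$, the sub-Gaussian maximal inequality gives

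$$
\mathbb E\big\|\tfrac\kappa2\bar\zeta-\Gamma u_p\big\|_\infty\le\frac\kappa2\sqrt{\frac{2\log(2q^{d+1})}n}+\kappa^{-3}\le\sqrt{B/2}+\kappa^{-3}.
$$

Combining these bounds with the Lipschitz property of $\Psi$ and $|\Phi|\le\kappa/2$, we obtain

$$
\big|\langle\phi_p^{\otimes n},\Phi\rangle-\Psi(\Gamma u_p)\big|\le\sqrt{B/2}+\kappa^{-3}+2/\kappa\le B .
$$

Since $\gamma\ge1/2$, we have $\gamma^d\Gamma\ge8B$. By (10) and Lemma C.2,

$$
\langle\nu,\Phi\rangle\ge\tfrac78\gamma^d\Gamma-3B\ge4B\ge40 .\tag{12}
$$

Lemma C.1 now gives two $(m^d-1)$-equivalent CMDPs whose duals differ by at least $80\tau/3$ at a point of $\Lambda$. Hence $K(\kappa,1)\ge m^d$, and (9) completes the proof. ∎

### C.3 Proof of Theorem 6.3

The upper bound follows from Theorem 5.1 and $\binom{n+k}k\le(n+k)^{\min\{n,k\}}$.

For the lower bound, first take the construction and parameters of Section C.2, with $n=\lceil\kappa^2\rceil$. Add the utilities $g_{n+i}=1-g_i$. For $\chi\in\{\pm1\}^n$, let $\beta_\chi$ put mass $\kappa/n$ on coordinate $i$ if $\chi_i=1$, and on coordinate $n+i$ otherwise. Then $\Phi_{\beta_\chi}(\zeta)=\Phi(\chi\zeta)$, where $\chi\zeta=(\chi_i\zeta_i)_i$.

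Let $X$ be a set attaining $N(2n,\kappa,1)$. Let $\mathcal V\subset\mathbb R^{\Sigma^n}$ be spanned by the constants and the functions $\Phi_{H\mu/\tau}$ with $\mu\in X$. By Lemma C.1, any nonzero signed measure $\nu'$ annihilating $\mathcal V$ gives two CMDPs whose duals agree on $X$. Hence

$$
|\langle\nu',\Phi_{\beta_\chi}\rangle|\le\|\nu'\|_1/2 .
$$

By the duality of $\ell_1$ and $\ell_\infty$, there is $\varphi_\chi\in\mathcal V$ with $\|\varphi_\chi-\Phi_{\beta_\chi}\|_\infty\le1/2$.

We now work in $L^2$ of the uniform law on $\Sigma^n$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$, and let $\psi^\chi(\zeta)=\psi(\chi\zeta)$. By (12) and $\|\nu\|_1\le3$, we have $\langle\psi^\chi,\varphi_\chi\rangle\ge2$. Since $\|\varphi_\chi\|_2\le\kappa$, it follows that $\|\Pi\psi^\chi\|_2\ge2/\kappa$ for every $\chi$.

By (11), $\psi_I(\chi\zeta)=\big(\prod_{i\in I}\chi_i\big)\psi_I(\zeta)$, so the functions $\psi_I$ are pairwise orthogonal. They satisfy $\|\psi_I\|_2\le2v^{|I|/2}$, and they vanish for $|I|<m^d$. Averaging over $\chi$ gives

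$$
\frac4{\kappa^2}\le\mathbb E_\chi\|\Pi\psi^\chi\|_2^2=\sum_I\|\Pi\psi_I\|_2^2\le\operatorname{tr}(\Pi)\max_I\|\psi_I\|_2^2\le4\,(|X|+1)\,v^{m^d}.
$$

By (8) and (9), $\log|X|\ge m^d=\kappa^{2-o(1)}$ for large $\kappa$.

Finally, $N$ is nondecreasing in $\kappa$ and nonincreasing in $\varepsilon$. It is also nondecreasing in the number of constraints, because we can add constant utilities. For general $n$ and $\kappa$, apply the bound just proved with $\min\{\kappa,\sqrt n/2\}$ in place of $\kappa$. ∎

## D Supporting Lemmas

We use two standard identities; see Ying et al. (2022, Appendix E).

**Lemma D.1.** *Let $d^\pi$ be the normalized discounted state visitation distribution of $\pi$, and let $Q_i^\pi\in[0,H]$ be its action-value function for the utility $g_i$. For all policies $\pi,\pi'$ and all $\lambda$,*

$$
U_i^{\pi'}-U_i^\pi=H\sum_sd^\pi(s)\sum_a\big(\pi'(a|s)-\pi(a|s)\big)Q_i^{\pi'}(s,a),
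$$

$$
D(\lambda)-L(\pi,\lambda)=\tau H\sum_sd^\pi(s)\,\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\pi_\lambda(\cdot|s)\big).
$$
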